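# Unbiased Estimation in the Dynamic Panel Data Model: Fixed Effects, Initial Conditions, and the Price of Bias Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Lancaster (2002) and Moreira (2009) remove the large-sample bias that fixed effects cause in the Gaussian dynamic panel model. We ask whether the bias can be removed exactly. It cannot. For every $N$ and $T$, no estimator of the autoregressive parameter $\rho$ is unbiased on any open set of parameter values, however far from the unit root. Yet with four observations per individual, $(1-\rho)^2$ can be estimated without bias, and as efficiently as by invariant likelihood. We find all polynomials in the structural parameters that admit unbiased estimators. We also show that the smallest worst-case bias over $|\rho|<1$, among estimators with variance at most one, has exact order $N^{-1/4}(\ln N)^{-3/4}$.

The answer turns on the initial conditions. Correlated random effects leave the impossibility intact. Mean stationarity yields an exactly unbiased estimator of $\rho$ from three observations on each of four individuals.

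## 1 Introduction

Barbosa and Moreira (2017) compare two solutions to the Nickell (1981) bias. One is the estimator of Lancaster (2002), and the other is the maximum invariant likelihood estimator (MILE) of Moreira (2009). They also compare differencing, conditioning, and random effects as treatments of the initial observations. Their main criterion is asymptotic variance. But the maximal invariant has a known law for every $N$, and Lancaster's score has mean exactly zero (Dhaene and Jochmans, 2016; Zhang, 2026). It is natural to ask whether some *estimator* is exactly unbiased, and whether the treatment of the initial observations affects the answer. The corrections of Kiviet (1995), Hahn and Kuersteiner (2002), and Gouriéroux, Phillips and Yu (2010) do not settle this question, and we have not found it posed elsewhere.

We show that the answer is governed by one equation. With at least four observations per individual, a polynomial $\psi(\rho,\sigma^2)$ has an unbiased estimator for large enough $N$ if and only if

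$$\frac{\partial\psi}{\partial\rho}+\sigma^2\frac{\partial\psi}{\partial\sigma^2}=0\quad\text{at }\rho=1,\text{ for all }\sigma^2. \tag{1}$$

The condition is necessary even when unbiasedness is required only in a small neighborhood of, say, $\rho=1/2$. It excludes $\rho$ and $\sigma^2$, and admits $(1-\rho)^2$. We then determine how small the bias for $\rho$ can be made at a given variance.

Our starting point is the singularity of the information matrix at the unit root, which is known from Ahn and Thomas (2004), Kruiniger (2013), and Alvarez and Arellano (2022). Kruiniger (2025) obtains the $N^{1/4}$ rate and the sign of the asymptotic bias at that point for a generalization of Lancaster's estimator. Those limit results concern particular estimators. Our bounds cover all estimators, and our nonexistence result holds where the model is regular.

Liu and Brown (1993) and Hirano and Porter (2015) rule out unbiased estimation when the parameter space contains or approaches a singularity. For instrumental variables with known reduced-form variance, Andrews and Armstrong (2017) restore unbiasedness by a sign restriction. Here no open restriction helps. Doss and Sethuraman (1989) show that, when no unbiased estimator exists, vanishing bias forces diverging variance. We find the rate of this tradeoff, adapting the polynomial approximation method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

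Section 2 sets out the model. Section 3 gives the nonexistence theorem, and Section 4 its converse. Section 5 finds the smallest attainable bias. Section 6 turns to random initial conditions, and Section 7 concludes. Proofs are in the Appendix.

## 2 The Model and the Maximal Invariant

The model is

$$y_{i,t+1}=\rho y_{i,t}+\eta_i+\sigma u_{i,t},\qquad i=1,\dots,N,\quad t=1,\dots,T, \tag{2}$$

with independent $N(0,1)$ errors and parameters $\rho\in\mathbb R$, $\sigma^2>0$, $\eta\in\mathbb R^N$. Let $y_t$ and $u_t$ denote the $N$-vectors for period $t$. Until Section 6, $y_1$ is fixed and arbitrary. Throughout, $x=1-\rho$.

Put $z_t=y_{t+1}-y_1$ and $\tau=\eta-xy_1$. Then $z_0=0$ and $z_t=\rho z_{t-1}+\tau+\sigma u_t$. The $N\times T$ matrices $Z$ and $U$ with columns $z_t$ and $u_t$ satisfy

$$Z=(\tau1_T'+\sigma U)B_\rho',\qquad B_\rho=(I_T-\rho J)^{-1},$$

where $J$ has ones just below the diagonal and zeros elsewhere.

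An estimator is any measurable function $g(Z)$. It may depend on $y_1$, so both the differencing and the conditional methods are covered. It is *unbiased for $\psi$ on a set* if $E|g|<\infty$ and $Eg=\psi(\rho,\sigma^2)$ on that set. If no set is named, we mean the whole parameter space.

Under the orthogonal transformations $Z\mapsto OZ$, the maximal invariant is $S=Z'Z/N$ (Chamberlain and Moreira, 2009). Its mean is

$$\Sigma(\theta)=\sigma^2B_\rho(I_T+\omega1_T1_T')B_\rho',\qquad\theta=(\rho,\sigma^2,\omega),$$

evaluated at $\omega=\tau'\tau/(N\sigma^2)$. Write $P_\Sigma$ and $E_\Sigma$ when the rows of $Z$ are independent $N(0,\Sigma)$. Drawing $\tau\sim N(0,\sigma^2\omega I_N)$ produces $P_{\Sigma(\theta)}$.

**Lemma 1:** Suppose $E_{\Sigma(\theta)}g=\psi(\rho,\sigma^2)$ for all $\theta$ with $\omega\ge0$. Then $\bar g(Z)=\int g(OZ)\,dO$, the average over the orthogonal group, is unbiased for $\psi$ in the fixed-effects model.

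Random effects are therefore only a computing device below. One curve of them is central:

$$\Gamma(x)=B_{1-x}\left[(1-x)I_T+x1_T1_T'\right]B_{1-x}'.$$

For $0\le x<1$, it corresponds to $\rho=\sigma^2=1-x$ and $\tau\sim N(0,xI_N)$. Since $dB_\rho/d\rho=B_\rho JB_\rho$, its derivative at zero is

$$B_1\left[1_T1_T'-I_T-JB_1-(JB_1)'\right]B_1'.$$

The matrix $JB_1$ has ones strictly below the diagonal and zeros elsewhere, so the bracket vanishes. Hence

$$\Gamma(x)=\Gamma(0)+O(x^2). \tag{3}$$

This is the known unit-root singularity, in the direction isolated by the reparameterization of Kruiniger (2013).

## 3 Nonexistence of Unbiased Estimators

**Theorem 2:** Let $N,T\ge1$, and let $\psi$ be real analytic on $\mathbb R\times(0,\infty)$. Suppose some estimator is unbiased for $\psi$ on a nonempty open set of values of $(\rho,\sigma^2,\eta)$. Then (i) $\psi$ satisfies (1); and (ii) if $T\le2$, the equation in (1) holds at every $\rho$.

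Thus $\rho$, $\sigma^2$, and the impulse responses $\rho^h$, $h\ge1$, cannot be estimated without bias. The theorem assumes neither invariance nor finite variance, and imposes nothing outside the open set. The reason is that an estimator with a finite mean at one parameter value has a finite mean at every $\rho$ once $\sigma^2$ is small. Its mean can then be continued analytically to the unit root.

The argument needs $\sigma^2$ to vary, and so does the conclusion. Write $\Delta y_t=y_t-y_{t-1}$.

**Lemma 3:** If $N\ge3$ and $T\ge2$, then for all parameter values

$$E\left[\frac{\Delta y_2'\Delta y_3+(N-2)\sigma^2}{\Delta y_2'\Delta y_2}\right]=\rho.$$

Knowing $\sigma^2$ exactly permits unbiased estimation of $\rho$. Knowing it up to an arbitrarily short interval does not.

## 4 Estimable Parameters and the Maximal Invariant Likelihood

Let $T\ge3$, and run two cross-section regressions without intercepts. Regressing $z_2$ on $z_1$ gives a coefficient $\hat\delta$ and a sum of squared residuals $SSR_2$. Regressing $z_3$ on $(z_1,z_2)$ gives $(\hat\beta_1,\hat\beta_2)$ and $SSR_3$. Define $\hat R=SSR_3/SSR_2$ and

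$$\hat q=\hat\beta_2^2-2\hat\beta_2+2\hat\beta_1+\frac{N-4}{N-2}\hat R.$$

**Theorem 4:** Let $T\ge3$.

(A) For every $N\ge4$, $\hat q$ is unbiased for $(1-\rho)^2$.

(B) A polynomial $\psi(\rho,\sigma^2)$ has an unbiased estimator for all sufficiently large $N$ if and only if it satisfies (1). The estimator can be taken to be invariant.

Examples are $(1-\rho)^3$, $\sigma^2(2-\rho)$, and $\rho^h-h\rho$. So $1-\rho$ is a ratio of two estimable parameters without being estimable itself. The requirement $T\ge3$ is sharp, since Theorem 2(ii) excludes every nonconstant polynomial in $\rho$ when $T\le2$.

The estimator $\hat q$ ignores part of the data. Let $\hat\rho_M$ be the MILE for the differenced model, that is, the consistent root of the first-order condition for

$$Q_N^M(\rho)=-\frac{T-1}{2T}\ln\operatorname{tr}(DSD'H)-\frac1{2T}\ln(1_T'DSD'1_T),$$

where $D=I_T-\rho J$ and $H=I_T-1_T1_T'/T$.

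**Theorem 5:** Let $T\ge3$, and let $\Theta$ be a compact set of values of $\theta$ with $\sigma^2>0$ and $\omega>0$. For each $N\ge T+1$ there is an invariant estimator $\hat q_M$ such that (i) $\hat q_M$ is unbiased for $(1-\rho)^2$ on the whole parameter space; and (ii) if $N\to\infty$ and $(\rho,\sigma^2,\tau'\tau/(N\sigma^2))\to\theta\in\Theta$, then

$$\hat q_M=(1-\hat\rho_M)^2+O_p(N^{-1}).$$

Exact unbiasedness for $(1-\rho)^2$ thus has no first-order cost. The estimator $\hat q_M$ attains the bound of Moreira (2009) for regular invariant estimators in the differenced model.

## 5 The Price of Bias Reduction

For $\rho$ itself, we ask how small the bias can be. Define

$$b_N(V)=\inf\Big\{\sup|E\hat\rho-\rho|\ :\ \sup\operatorname{Var}(\hat\rho)\le V\Big\}.$$

The infimum is over all estimators. Both suprema are over $|\rho|<1$, $\sigma^2>0$, and $\eta\in\mathbb R^N$.

**Theorem 6:** Let $T\ge3$ and $K=\ln(V\sqrt N)$. There are positive constants $c$ and $C$, depending only on $T$, such that the following hold for all $N\ge C$.

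(A) If $CN^{-1/2}\le V\le1$, then

$$cN^{-1/4}K^{-3/4}\le b_N(V)\le CN^{-1/4}K^{-3/4}.$$

(B) If $N^2\le V\le e^N$, then

$$cN^{-1/4}K^{-7/4}\le b_N(V)\le CN^{-1/4}K^{-7/4}.$$

By part (A), bias and standard deviation can both be of order $N^{-1/4}$ uniformly. Letting the variance rise all the way to one improves the bias only by the factor $(\ln N)^{3/4}$.

By part (B), a uniform bias of order $N^{-1/2}$ is attainable, but it takes $\ln V$ of order $N^{1/7}$. The order $N^{-1}$ familiar from pointwise expansions takes $\ln V$ of order $N^{3/7}$.

The two exponents reflect Theorem 4. The polynomials in $x$ that can be estimated without bias are those with no linear term, so reducing bias means approximating $x$ by such polynomials. Near the unit root, odd powers are much noisier to estimate than even powers. They help only when the variance budget is large.

## 6 Random Effects and Initial Conditions

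Barbosa and Moreira (2017) contrast conditioning on $y_1$ with two models for the unobserved value $y_0$. In both, (2) also holds at $t=0$, and estimators are functions of $(y_1,\dots,y_{T+1})$. The two models give opposite answers to our question.

### 6.1 Correlated Random Effects

Let $(y_{i,0},\eta_i)$ be independent draws from $N(\iota,\Phi)$, independent of the errors, with $\Phi$ positive definite.

**Theorem 7:** For every $N$ and $T$, no estimator is unbiased for $\rho$ on a nonempty open set of values of $(\rho,\sigma^2,\iota,\Phi)$.

This model has only seven parameters, so the impossibility is not caused by a growing number of them.

### 6.2 Mean Stationarity

Blundell and Bond (1998) center the initial value at the stationary mean. We need only the following consequence of their assumption, stated conditionally on $\eta$.

**Theorem 8:** Let $N\ge4$ and $T\ge2$. Suppose the $y_{i,1}$ are independent of each other and of $u_1,\dots,u_T$, have finite variances, and satisfy $(1-\rho)Ey_{i,1}=\eta_i$. Then

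$$\hat\rho=\frac1N\sum_{i=1}^N\frac{\sum_{j\ne i}\Delta y_{j,2}\Delta y_{j,3}+(N-3)\left(y_{i,2}^2-y_{i,1}y_{i,3}\right)}{\sum_{j\ne i}(\Delta y_{j,2})^2}$$

is unbiased for $\rho$.

The initial observations may be skewed and heteroskedastic. In particular, we do not need the covariance stationarity behind the first-difference estimator of Han and Phillips (2010). Without its leave-one-out and degrees-of-freedom adjustments, $\hat\rho$ solves

$$\sum_i\left[\Delta y_{i,2}(y_{i,3}-\rho y_{i,2})-y_{i,1}(\Delta y_{i,3}-\rho\Delta y_{i,2})\right]=0.$$

This is the level moment of Blundell and Bond (1998) minus the moment of Arellano and Bond (1991).

## 7 Conclusion

Invariance solves the incidental parameter problem for consistency, but no method solves it for unbiasedness. The obstruction lies at the unit root and affects every open parameter set. For polynomial parameters, $T\ge3$, and large $N$, it is the only obstruction. A known error variance or mean stationarity removes it.

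The negative results carry over to any larger model that contains ours. The constructions use normal, homoskedastic errors. Those behind Theorems 5 and 6 show what is attainable and are not tuned for practice. For $1<V<N^2$, we only bracket $b_N(V)$ by monotonicity.

## Appendix: Proofs

Constants $c,C$ depend at most on $T$ and may change between lines. The $L^k$ norm is $\|\cdot\|_k$. We use the following standard facts.

**(F1)** If $g$ is integrable under a normal law with covariance $\Omega_0>0$, it is integrable under $N(\mu,\Omega)$ for all $\mu$ and all $0<\Omega<\Omega_0$. Its mean is real analytic in $(\mu,\Omega)$ there. Indeed, the density ratio is bounded, and exponential-family integrals are analytic in the interior of their domain (Lehmann and Romano, 2005, Theorem 2.7.1).

**(F2)** (Markov) A polynomial $\pi$ of degree at most $d$ satisfies $\sup_{[0,r]}|\pi'|\le(2d^2/r)\sup_{[0,r]}|\pi|$.

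**(F3)** (Bernstein) An entire function $F$ of exponential type at most $a$, bounded on $\mathbb R$, satisfies $\sup_{\mathbb R}|F''|\le a^2\sup_{\mathbb R}|F|$.

**(F4)** (Jackson) Some even polynomial of degree at most $2k$ is within $C/k$ of $|\xi|$ on $[-1,1]$.

**(F5)** If a polynomial of degree at most $d$ is bounded by one on $[0,1]$, the absolute values of its coefficients sum to at most $C^d$. This follows by expansion in shifted Chebyshev polynomials.

For (F2)–(F4), see DeVore and Lorentz (1993) and Boas (1954).

### Proof of Lemma 1

Each $P_{\Sigma(\theta)}$ is invariant. By Fubini's theorem, $\bar g$ is defined almost everywhere, is integrable, and has the same mean as $g$ under these laws.

Since $\sigma^2$ is arbitrary, (F1) shows that $\bar g$ has a continuous mean in the fixed-effects model. For given $(\rho,\sigma^2)$, invariance makes this mean a function $m(\tau'\tau)$. Integrating over $\tau$ gives

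$$\int_0^\infty\big(m(s)-\psi\big)s^{N/2-1}e^{-s/(2\sigma^2\omega)}\,ds=0\quad\text{for all }\omega>0,$$

with absolute convergence. Uniqueness of Laplace transforms and continuity give $m\equiv\psi$. ∎

### Proof of Theorem 2

The set is also open in the coordinates $(\rho,\sigma^2,\tau)$. Choose a point in it, and let $\Sigma_0$ be the covariance matrix of a row of $Z$ at that point. Define

$$\mathcal U=\{(\rho,\sigma^2,\tau):\sigma^2B_\rho B_\rho'<\Sigma_0\}.$$

This set has the form $\{0<\sigma^2<\bar s(\rho)\}\times\mathbb R^N$, with $\bar s$ positive and continuous on $\mathbb R$. It is therefore open and connected. It meets the given open set, as one sees by lowering $\sigma^2$ slightly at the chosen point. By (F1), $Eg$ is analytic on $\mathcal U$. Hence $Eg=\psi$ on all of $\mathcal U$.

Take any $s>0$ with $s\Gamma(0)<\Sigma_0$. For small $x\ge0$,

$$s(1-x)B_{1-x}B_{1-x}'\le s\Gamma(x)<\Sigma_0.$$

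Thus $g$ is integrable under $P_{s\Gamma(x)}$, and this law is a mixture of laws indexed by points of $\mathcal U$. Fubini's theorem gives

$$E_{s\Gamma(x)}g=\psi\big(1-x,\,s(1-x)\big).$$

By (F1) and (3), the left side has derivative zero at $x=0$. This proves (1) for small $\sigma^2=s$, and analyticity extends it to all $\sigma^2$.

If $T\le2$, then $JB_\rho=J$ for every $\rho$. So (3) remains true with $B_{\rho_0-x}$ in place of $B_{1-x}$, for any $\rho_0$. The same argument gives (ii). ∎

### Proof of Lemma 3

We have $\Delta y_2=z_1=\tau+\sigma u_1$ and $\Delta y_3=\rho z_1+\sigma(u_2-u_1)$. The statistic minus $\rho$ therefore equals

$$\frac{\sigma z_1'u_2-\sigma z_1'u_1+(N-2)\sigma^2}{z_1'z_1}.$$

All three terms are integrable, by the Cauchy–Schwarz inequality and the bound $E(z_1'z_1)^{-1}\le1/((N-2)\sigma^2)$. The first has mean zero. The divergence of $z\mapsto z/(z'z)$ is $(N-2)/(z'z)$, so the identity of Stein (1981) gives

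$$E\frac{\sigma u_1'z_1}{z_1'z_1}=(N-2)\sigma^2E\frac1{z_1'z_1}.$$

The other two terms cancel in expectation. ∎

### Proof of Theorem 4

By Lemma 1, we may construct the estimators under $P_{\Sigma(\theta)}$. Put $p=\omega/(1+2\omega)$ and $v_t=z_t-\rho z_{t-1}=\tau+\sigma u_t$. Then

$$E[v_2\mid v_1]=\frac p{1-p}v_1,\qquad E[v_3\mid v_1,v_2]=p(v_1+v_2).$$

The conditional variances per coordinate are $s_2^2=\sigma^2/(1-p)$ and $s_3^2=\sigma^2(1+p)$. Since $v_1+v_2=z_2+xz_1$, the population counterparts of the regression statistics are

$$\delta=\rho+\frac p{1-p},\qquad\beta_1=px,\qquad\beta_2=\rho+p,\qquad R=\frac{s_3^2}{s_2^2}=1-p^2. \tag{4}$$

In particular, $1-\beta_2=x-p$ and $R(1+\delta-\beta_2)=1+p^3$. It follows that

$$x^2=(1-\beta_2)^2+2\beta_1+R-1, \tag{5}$$

$$x^3=(1-\beta_2)^3+3\beta_1(1-\beta_2)+R(1+\delta-\beta_2)-1. \tag{6}$$

(A) By normal regression theory, $\hat\delta,\hat\beta_1,\hat\beta_2$ are unbiased, and $SSR_2\sim s_2^2\chi^2_{N-1}$. Given $(z_1,z_2)$, the variance of $\hat\beta_2$ is $s_3^2/SSR_2$, and $SSR_3\sim s_3^2\chi^2_{N-2}$. Therefore

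$$E_{\Sigma(\theta)}\hat\beta_2^2=\beta_2^2+\frac R{N-3},\qquad E_{\Sigma(\theta)}\hat R=\frac{N-2}{N-3}R.$$

By (5), the mean of $\hat q$ is $x^2$. Since $\hat q$ is invariant, Lemma 1 applies to $\hat q$ itself.

(B) Necessity is Theorem 2. For sufficiency, let $\mathcal E$ be the set of functions of $\theta$ that, for some $N$ and hence all larger $N$, have an estimator unbiased under every $P_{\Sigma(\theta)}$. It is an algebra, because estimators computed from disjoint groups of individuals are independent and can be multiplied.

The algebra contains $\delta,\beta_1,\beta_2,R$ and the entries of $\Sigma(\theta)$. By (5) and (6), it contains $x^j$ for all $j\ge2$. It also contains

$$a_1=\operatorname{Var}(z_{i,1}),\qquad a_2=\operatorname{Cov}(z_{i,1},z_{i,2}-z_{i,1})=\rho a_1-\sigma^2,$$

and $\operatorname{Cov}(z_{i,1},z_{i,3}-z_{i,2})=\rho a_2$, and hence $xa_2$.

Since $\sigma^2=a_1-a_2-xa_1$, every polynomial in $(x,\sigma^2)$ divisible by $x^2$ lies in $\mathcal E$. So does

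$$\sigma^2(1+x)=a_1-a_2-xa_2-x^2a_1.$$

If $\psi$ satisfies (1), the polynomial $\psi(1-x,\sigma^2)-\psi(1,\sigma^2(1+x))$ and its derivative in $x$ both vanish at $x=0$. It is therefore divisible by $x^2$, and $\psi\in\mathcal E$. ∎

### Proof of Theorem 5

We add to $\hat q$ an unbiased estimator of zero, constructed by the differential-operator method of Wijsman (1958).

By (4), $\theta$ is recovered from $\Sigma(\theta)$ when $\omega>0$ through

$$p=\frac{R(1+\delta-\beta_2)-1}{1-R},\quad\rho=\beta_2-p,\quad\omega=\frac p{1-2p},\quad\sigma^2=\frac{\Sigma_{11}}{1+\omega}.$$

These formulas define a rational map $\vartheta(S)$, regular near $\Sigma(\Theta)$, with $\vartheta(\Sigma(\theta))=\theta$. In particular, the Jacobian of $\Sigma(\cdot)$ has full rank.

Up to constants, $Q_N^M$ is the profile of $-\ln\det\Sigma(\theta)-\operatorname{tr}(\Sigma(\theta)^{-1}S)$. At $S=\Sigma(\theta)$ it therefore has a stationary point at $\rho$ with negative second derivative. The implicit function theorem and compactness give a smooth root $\phi(S)$ near $\Sigma(\Theta)$, with $\phi(\Sigma(\theta))=\rho$ for $\theta$ near $\Theta$. In the setting of (ii), $S\to_p\Sigma(\theta)$, and $\hat\rho_M=\phi(S)$ with probability tending to one.

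Let $\phi_0(S)$ be the right side of (5) computed from $S$, and put $\chi=(1-\phi)^2-\phi_0$. For $S$ near $\Sigma(\Theta)$, the function $\chi$ vanishes at $\Sigma(\vartheta(S))$. Integrating its gradient along the segment from that point to $S$ expresses $\chi(S)$ as a combination, with smooth coefficients, of the entries of $S-\Sigma(\vartheta(S))$.

These entries are rational functions of $S^{-1}$ whose denominators do not vanish on $\Sigma(\Theta)$. Let $Q_j$ be their numerators. Then $Q_j(\Sigma(\theta)^{-1})=0$ for $\theta$ in an open set, and by rationality for all $\theta$. Absorbing the denominators and a cutoff function into the coefficients, we obtain

$$\chi(S)=\sum_j\lambda_j(S)Q_j(S^{-1})\quad\text{near }\Sigma(\Theta),$$

where each $\lambda_j$ is smooth with compact support in the positive definite cone.

Under $P_\Sigma$, the density of $S$ is proportional to $h(S)e^{-N\operatorname{tr}(\Sigma^{-1}S)/2}$, where $h(S)=(\det S)^{(N-T-1)/2}$. Let $\partial$ be the symmetric matrix of partial derivatives, normalized so that $\partial\operatorname{tr}(AS)=A$ for symmetric $A$. Define

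$$\chi_N=h^{-1}\sum_jQ_j(2\partial/N)(\lambda_jh),\qquad\hat q_M=\hat q+\chi_N(S).$$

Integration by parts gives

$$E_\Sigma\chi_N=\sum_jQ_j(\Sigma^{-1})\,E_\Sigma\lambda_j,$$

which is zero at every $\Sigma(\theta)$. Lemma 1 and Theorem 4(A) prove (i).

For smooth $f$,

$$h^{-1}(2\partial/N)(fh)=\frac{N-T-1}NS^{-1}f+\frac2N\partial f.$$

Iterating shows that $\chi_N(S)=\sum_j\lambda_j(S)Q_j(S^{-1})+O(N^{-1})$, uniformly in $S$. Since $\hat q=\phi_0(S)+O_p(N^{-1})$, part (ii) follows. ∎

### Proof of Theorem 6: lower bounds

Let $\hat\rho$ have worst-case bias $b$ and variance at most $V$. We may assume that $K$ exceeds any given constant. We may also assume $b^2\le V$, since otherwise $b\ge N^{-1/4}$.

Put $g=1-\hat\rho$ and $m(x)=E_{\Gamma(x)}g$. For $0<x<1$, the law $P_{\Gamma(x)}$ is a mixture of fixed-effects laws with $\rho=1-x$. Hence

$$|m(x)-x|\le b,\qquad E_{\Gamma(x)}(g-x)^2\le2V. \tag{7}$$

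Fatou's lemma gives $E_{\Gamma(0)}g^2\le2V$.

*Step 1: approximation of $m$ by a polynomial.* For complex $\zeta$ near zero, let $f_\zeta$ be the analytic continuation of the $N(0,\Gamma(\zeta))$ density. It integrates to one. There is a radius $\zeta_0\le1$, depending only on $T$, such that for real $x$ and complex $\zeta$ of modulus at most $\zeta_0$,

$$\int|f_\zeta/f_x-1|^2f_x\le C\|\Gamma(\zeta)-\Gamma(x)\|^2.$$

This follows from the mean value inequality in the covariance matrix, because nearby densities and their derivatives, divided by $f_x$, have a square-integrable envelope. By independence, the likelihood ratio $L_{\zeta,x}$ for $N$ rows satisfies

$$1+E_{\Gamma(x)}|L_{\zeta,x}-1|^2=E_{\Gamma(x)}|L_{\zeta,x}|^2\le\exp\big(CN\|\Gamma(\zeta)-\Gamma(x)\|^2\big). \tag{8}$$

The function $m(\zeta)=E_{\Gamma(0)}[gL_{\zeta,0}]$ is holomorphic for $|\zeta|<\zeta_0$. By (3) and (8),

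$$m'(0)=0,\qquad|m(\zeta)|\le\sqrt{2V}\,e^{CN|\zeta|^4}.$$

Let $r=(\zeta_0/4)(K/N)^{1/4}$. Since $K\le2N$, we have $2r<\zeta_0$. On the disc of radius $2r$, $|m|\le N^{-1/4}e^{CK}$. By Cauchy's estimates, the Taylor polynomial $\pi$ of $m$ of a suitable degree $d\in[K,CK]$ is within $N^{-1/4}e^{-K}$ of $m$ on $[-r,r]$. Put $b'=b+N^{-1/4}e^{-K}$.

*Step 2: part (B).* The polynomial $\pi(x)-x$ is bounded by $b'$ on $[0,r]$ and has derivative $-1$ at zero. By (F2),

$$b'\ge r/(2d^2)\ge cN^{-1/4}K^{-7/4}.$$

Since $K$ is large, the same bound holds for $b$ with a smaller constant.

*Step 3: part (A).* Now $V\le1$, so $K\le\frac12\ln N$ and $Nr^6\le1$. By (3), $\Gamma(-x)-\Gamma(x)=O(x^3)$. For $0<x\le r$, (7) and (8) give

$$|m(-x)-m(x)|=\big|E_{\Gamma(x)}[(g-x)(L_{-x,x}-1)]\big|\le C\sqrt N\,x^3.$$

Put $\kappa=r/d$, $\varepsilon=b'/\kappa$, and $f(s)=[\pi(\kappa s)+\pi(-\kappa s)]/(2\kappa)$. Since $\sqrt N\kappa^2\le1$,

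$$\big|f(s)-|s|\big|\le\varepsilon+C|s|^3\quad\text{for }|s|\le d. \tag{9}$$

We claim that $\varepsilon\ge c$, and may assume $\varepsilon\le1$. The function

$$F(t)=f\big(d\sin(t/d)\big)\,(\sin t/t)^3$$

is even and entire, of exponential type at most 4. By (9) and $|d\sin(t/d)|\le|t|$, it is bounded on $\mathbb R$ by a constant. Then (F3) gives $F(t)\le F(0)+Ct^2\le\varepsilon+Ct^2$.

For $0<t\le1$, we have $d\sin(t/d)\in[t/2,t]$ and $(\sin t/t)^3\ge1/2$. Using (9) again,

$$t/2-\varepsilon-Ct^3\le2(\varepsilon+Ct^2).$$

Taking $t$ to be a small constant proves the claim. Thus $b'\ge c\kappa\ge cN^{-1/4}K^{-3/4}$, and the bound passes to $b$ as before. ∎

### A uniform moment bound

**Lemma 9:** There are constants $n_0$ and $C$ such that, for a group of $n\ge n_0$ individuals and uniformly over $|\rho|\le1$, $\sigma^2$, and $\tau$: (i) $\|\hat q-x^2\|_6\le Cn^{-1/2}$; and (ii) there is an unbiased estimator $\hat c$ of $x^3$ with $\|\hat c\|_2\le C$.

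*Proof.* The regression statistics are scale invariant, so let $\sigma=1$ and $\omega=\tau'\tau/n$. Let $nG$ be the Gram matrix of

$$\frac{z_1}{\sqrt{1+\omega}},\qquad z_2-(1+\rho)z_1=u_2-u_1,\qquad z_3-\rho z_2-z_1=u_3-u_1.$$

Since $\tau'\tau/(1+\omega)\le n$, the entries of $EG$ are bounded, and those of $G-EG$ are $O(n^{-1/2})$ in each $L^k$, uniformly in the parameters.

Put $G_*=G_{22}-G_{12}^2/G_{11}=SSR_2/n$. The statistics $\hat\delta,\hat\beta_1,\hat\beta_2,\hat R$ are fixed polynomials in $\rho$, $(1+\omega)^{-1/2}$, the entries of $G$, $1/G_{11}$, and $1/G_*$. Replacing $G$ by $EG$ gives the bounded values (4). It turns $G_{11}$ into $1$ and $G_*$ into $2-(1+\omega)^{-1}\ge1$.

It remains to bound the inverse moments. Given $u_1$, $SSR_2$ is noncentral $\chi^2_{n-1}$, so $\|1/G_*\|_k$ is bounded for large $n$. Next, $z_1'z_1$ is distributed as $\chi^2_{n+2\nu}$, where $\nu$ is Poisson with mean $n\omega/2$. For $n\ge4k$,

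$$E(z_1'z_1)^{-k}=E\prod_{j=1}^k\frac1{n+2\nu-2j}\le\min\{(2/n)^k,(n\omega)^{-k}\}.$$

The second bound uses $E[(\nu+1)\cdots(\nu+k)]^{-1}\le(E\nu)^{-k}$. So $\|1/G_{11}\|_k\le3$.

Hölder's inequality now shows that, for $n$ at least some $n_1$, the four statistics are within $Cn^{-1/2}$ of (4) in $L^{12}$. Together with (5), this gives (i).

For (ii), take three disjoint subgroups of size $n_1$. In each monomial of (6), replace the factors by their unbiased estimators under $P_{\Sigma(\theta)}$, computed from different subgroups. The result has a second moment bounded uniformly in $\tau$. Its orthogonal average $\hat c$ is unbiased by Lemma 1. It obeys the same bound by Jensen's inequality, because $OZ$ follows the model with effects $O\tau$. ∎

### Proof of Theorem 6: upper bounds

Let $k$ be an integer with $1\le k\le c_0N$, where $c_0$ is small. Choose a polynomial $\pi_k$ of degree at most $2k$, with no linear term, such that $|\pi_k(\xi)-\xi|\le\varepsilon_k$ on $[0,1]$.

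- For part (A), take the even polynomial in (F4), with $\varepsilon_k=C/k$.
- For part (B), take $\pi_k(\xi)=\xi+\mathsf T_{2k}(1-2\xi)/(8k^2)$, where $\mathsf T_{2k}$ is the Chebyshev polynomial. The linear term vanishes because $\mathsf T_{2k}'(1)=4k^2$. Here $\varepsilon_k=1/(8k^2)$.

By (F5), the absolute coefficients of $\pi_k$ sum to at most $C_1^k$, for some $C_1\ge4$.

Split the individuals into two halves. In each half, form $2k+1$ groups of size $\lfloor N/(4k+2)\rfloor\ge n_0$. By Lemma 9, each group's $\hat q$ satisfies $\|\hat q-x^2\|_2^2\le C_0k/N$. Set

$$\Lambda=(64C_1)^{1/4},\qquad\ell=\Lambda(C_0k/N)^{1/4},\qquad\xi=x/\ell.$$

*Step 1: a selector.* Let $\mathcal N$ be the event that the median of the first-half values of $\hat q$ is at most $\ell^2/2$. If $\xi\ge1$, this requires $k+1$ of them to err by at least $x^2/2$. Chebyshev's inequality and a union bound give

$$P(\mathcal N)\le2^{2k+1}\left(\frac4{\Lambda^4\xi^4}\right)^{k+1}\le(4C_1\xi^4)^{-k}. \tag{10}$$

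If $\xi\le1/2$, the complement requires $k+1$ errors of at least $\ell^2/4$. In the same way,

$$P(\mathcal N^c)\le(64/\Lambda^4)^{k+1}\le4^{-k}. \tag{11}$$

*Step 2: an estimator for small $x$.* Use the second half. Estimate $\xi^{2j}$ by the product of $\hat q/\ell^2$ over $j$ distinct groups. Estimate $\xi^{2j+3}$ by multiplying this product by $\hat c/\ell^3$ from another group. Combining these gives an estimator $\hat x_1$ with mean exactly $\ell\pi_k(\xi)$.

Its bias for $x$ is at most $\ell\varepsilon_k$ if $\xi\le1$, and at most $2\ell C_1^k\xi^{2k}$ if $\xi\ge1$. Since $\|\hat q/\ell^2\|_2\le2\max(1,\xi)^2$,

$$\|\hat x_1-x\|_2\le2\ell M(2C_1)^k\max(1,\xi)^{2k},$$

where $M=1$ in part (A) and $M=1+C\ell^{-3}$ in part (B). With (10), we obtain for every $\xi$

$$P(\mathcal N)|E\hat x_1-x|\le C\ell\varepsilon_k,\qquad P(\mathcal N)\|\hat x_1-x\|_2^2\le4\ell^2M^2(2C_1)^{2k}. \tag{12}$$

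*Step 3: an estimator for large $x$.* Divide the second half afresh into four groups of size $\lfloor N/8\rfloor$, giving $\hat q_0,\dots,\hat q_3$. Put $a=\max(\hat q_0,\ell^2/4)$ and

$$\hat x_2=\sum_{j=0}^3\binom{1/2}{j}a^{1/2-j}\prod_{i=1}^j(\hat q_i-a).$$

We have $|a-x^2|\le|\hat q_0-x^2|+\ell^2/4$. By Lemma 9, $\|a-x^2\|_6$ and $\|\hat q_i-a\|_6$ are then at most $C\ell^2$. Also $|\sqrt a-x|\le2|a-x^2|/\ell$. Hölder's inequality gives $\|\hat x_2-x\|_2\le C\ell$ for every $\xi$.

Given $a$, the mean of $\hat x_2$ is the cubic Taylor polynomial of the square root about $a$, evaluated at $x^2$. For all $t\ge-1$,

$$\Big|\sqrt{1+t}-\sum_{j=0}^3\binom{1/2}jt^j\Big|\le t^4.$$

This follows from Lagrange's remainder when $t\ge0$, and from $\sum_{j\ge1}\big|\binom{1/2}j\big|=1$ when $t<0$.

If $\xi\ge1/2$, then $|a-x^2|\le|\hat q_0-x^2|$. Therefore

$$|E\hat x_2-x|\le E\big[(a-x^2)^4a^{-7/2}\big]\le CN^{-2}\ell^{-7}\le C\ell/k^2.$$

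Using (11) when $\xi\le1/2$, we obtain for every $\xi$

$$P(\mathcal N^c)|E\hat x_2-x|\le C\ell\varepsilon_k,\qquad\|\hat x_2-x\|_2^2\le C\ell^2. \tag{13}$$

*Step 4: combination.* Let $\hat\rho=1-\hat x_1$ on $\mathcal N$, and $\hat\rho=1-\hat x_2$ otherwise. The selector is independent of $(\hat x_1,\hat x_2)$. By (12) and (13), the bias is at most $C(k/N)^{1/4}\varepsilon_k$.

The mean squared error is at most $C_2^kN^{-1/2}$ in part (A). In part (B) it is at most $C_2^kN$, since $\ell^2+\ell^{-4}\le CN$. Enlarge $C_2$ so that $\ln C_2\ge1/c_0$. Take $k=\lfloor K/\ln C_2\rfloor$ in part (A), and $k=\lfloor\ln V/(2\ln C_2)\rfloor$ in part (B).

In both cases $1\le k\le c_0N$, the variance is at most $V$, and $cK\le k\le CK$. The stated bounds follow. ∎

### Proof of Theorem 7

Shrink the open set so that $\rho\ne0$ on it. The pair $(y_{i,1},\tau_i)$ is normal, with some mean $\mu$ and covariance $\Psi>0$. For $\rho\ne0$ and given $\sigma^2$, the map $(\iota,\Phi)\mapsto(\mu,\Psi)$ is affine and invertible. An unbiased estimator $g$ would therefore satisfy $Eg=\rho$ on an open set of values of $(\rho,\sigma^2,\mu,\Psi)$.

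Let $\Psi$ now range over all positive definite matrices. The covariance $\Omega$ of a row of $[y_1:Z]$ is positive definite and linear in $(\sigma^2,\Psi)$. Let $\Omega_0$ be its value at one point of the open set.

The parameter set $\{\Omega<\Omega_0\}$ is open and meets that set. It is connected, because any path can be moved into it by scaling $(\sigma^2,\Psi)$ down. By (F1), $Eg=\rho$ throughout it.

For small $s,x>0$, it contains the point

$$\rho=1-x,\qquad\sigma^2=s(1-x),\qquad\mu=0,\qquad\Psi=s\operatorname{diag}(1,x),$$

at which $\Omega=s\operatorname{diag}(1,\Gamma(x))$. By (F1) and (3), the mean of $g$ along this curve extends smoothly to $x=0$ with derivative zero. This contradicts $Eg=1-x$. ∎

### Proof of Theorem 8

Let $\mu_i$ and $s_i^2$ be the mean and variance of $y_{i,1}$. Then $y_{i,t+1}-\mu_i=\rho(y_{i,t}-\mu_i)+\sigma u_{i,t}$, so

$$Ey_{i,2}^2=\mu_i^2+\rho^2s_i^2+\sigma^2,\qquad Ey_{i,1}y_{i,3}=\mu_i^2+\rho^2s_i^2.$$

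Thus $y_{i,2}^2-y_{i,1}y_{i,3}$ has mean $\sigma^2$. It is independent of the other individuals, so it can be replaced by $\sigma^2$ in the expectation of the $i$-th summand.

Apply Lemma 3 to the other $N-1$ individuals, conditionally on their initial observations. The integrability bounds in its proof do not depend on $\tau$, so the conditioning can be removed. Each summand has mean $\rho$. ∎
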